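# On Single Index Models with Arbitrary Links: Only Gaussian Scale Mixtures Are Benign

Claude

*Autonomous unpublished manuscript*

**Abstract.** With Gaussian inputs, the population loss of a planted single-index model $\phi(x\cdot\theta^*)$ decreases towards $\theta^*$ on a whole hemisphere, whatever the link $\phi$. Bruna, Pillaud-Vivien and Zweig showed that, for a given link, much of this geometry survives under non-Gaussian data. We reverse the quantifiers: which data distributions offer a basin of attraction, however small, that works for all links? In every dimension $d\ge3$, they are exactly the Gaussian scale mixtures. For every other law with a density or with spherical symmetry, trigonometric polynomial links create spurious local minima arbitrarily close to the planted direction. Among such laws with light tails, the worst-case success probability of small-step SGD is $1/2$ for scale mixtures and $0$ otherwise. Within the scale mixtures, a Müntz-type condition decides whether all information exponents occur or only $1$ and $2$. The main tool is a version of Schoenberg's theorem in which two rays in the plane replace infinite-dimensional space.

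**Contents.** 1. Introduction · 2. Preliminaries and Problem Setup · 3. Distributions with the LPG property for every link · 4. Stochastic Gradient Descent for the worst link · 5. Conclusion and Perspectives · Appendix

## 1. Introduction

Single-index models are the simplest setting in which gradient descent has to discover a feature. The labels depend on one projection $x\cdot\theta^*$ through a link $\phi$, and the loss is non-convex even when $\phi$ is known. Some pairs of link and data distribution defeat gradient methods [AHW95, Sha18, YS20], so positive results must restrict one of the two.

One line of work restricts the link. If $\phi$ is monotone, or close to it, weak conditions on the data suffice [YS20, Wu22]. Another restricts the data. If $x$ is Gaussian, every link has a monotone landscape on the hemisphere around $\theta^*$, and its information exponent sets the sample complexity of SGD [DH18, BAGJ21]. Bruna, Pillaud-Vivien and Zweig [BPZ23] isolated the property behind this, local polynomial growth (LPG). They established it, for a given link in high dimension, under spherical symmetry and near the Gaussian law. Later work determined the complexity of spherically symmetric models [JKMS25] and proved universality for product measures [GJ25, You26]. Young [You26] also constructed a link for which Rademacher inputs push SGD away from a sparse target. These results give sufficient conditions and particular counterexamples. To our knowledge, none identifies the data distributions for which the link can be left unrestricted.

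In this work we identify them. A neighbourhood of $\theta^*$ on which LPG holds for all links exists if and only if $x=\sigma G$, with $G$ standard Gaussian and $\sigma$ an independent scale. No symmetry is assumed, and the dimension is fixed. In particular there is no intermediate behaviour: either the whole hemisphere works for all links, or no neighbourhood does. We then show that shallow barriers force the projections of the data to be close to those of a scale mixture, and we derive a zero–half law for SGD. Finally, the Gaussian turns out to be among the hardest members of the benign class. As soon as $\sigma$ has a density, every link has information exponent at most two.

## 2. Preliminaries and Problem Setup

**Loss function.** Throughout, $d\ge3$, and $x\sim\nu$ is a random vector of $\mathbb R^d$ with $\mathbb E|x|<\infty$ and $\nu(\{0\})=0$. We call $\nu$ *symmetric* if it is invariant under orthogonal maps, and *regular* if it is symmetric or has a density. A *link* is a non-constant smooth function that is bounded, as is each of its derivatives. For $\theta,\theta^*$ in the unit sphere $\mathcal S_{d-1}$, set
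$$l(\theta,x)=\big(\phi(x\cdot\theta)-\phi(x\cdot\theta^*)\big)^2,\qquad L(\theta)=\mathbb E\,l(\theta,x),\qquad m=m_\theta=\theta\cdot\theta^*.$$
We write $L_\phi$ when $\phi$ varies, and use the same formula for any bounded continuous $\phi$. If $\nu$ is symmetric, $L(\theta)=\ell(m)$ depends only on the correlation.

**Stochastic gradient descent.** Let $\nabla^{\mathcal S}$ be the spherical gradient. Online SGD with step size $\delta$ and independent samples $x_t\sim\nu$ is the recursion
$$\theta_{t+1}=\frac{\theta_t-\delta v_t}{r_t},\qquad v_t=\nabla^{\mathcal S}l(\theta_t,x_t),\qquad r_t=\sqrt{1+\delta^2|v_t|^2},\qquad\theta_0\sim\mathrm{Unif}(\mathcal S_{d-1}).$$

**Growth and traps.** We use one notion of a good landscape and one of a bad landscape.

**Definition 2.1** (Local polynomial growth [BPZ23])**.** The loss satisfies $\mathsf{LPG}(k,b)$ if, for some $C>0$ and all $\theta$ with $m\ge b$,
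$$-\nabla^{\mathcal S}L(\theta)\cdot\theta^*\ge C(1-m)(m-b)^{k-1}.$$

Along a meridian $\theta_\omega=\cos\omega\,\theta^*+\sin\omega\,e$, with $e\perp\theta^*$ a unit vector, the left side equals $\sin\omega\,\frac{d}{d\omega}L(\theta_\omega)$. So $\mathsf{LPG}(k,b)$ makes $L(\theta_\omega)$ non-decreasing for $0\le\omega\le\arccos b$.

**Definition 2.2** (Trap)**.** For $-1<b<b'<1$, the loss has a *trap in the band $(b,b')$* if
$$\min_{b\le m_\theta\le b'}L(\theta)<\min_{m_\theta\in\{b,b'\}}L(\theta).$$

A trap contains a local minimum, and it survives uniformly small perturbations of $L$. A local minimum is *spurious* if its loss is positive. The next lemma lets us build traps with continuous functions and then pass to links for which $\theta^*$ is identifiable. By a trigonometric polynomial we mean a finite real combination of sines and cosines with arbitrary real frequencies.

**Lemma 2.3.**

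(a) *Let $\phi\not\equiv0$ be bounded and continuous, and let $\varepsilon>0$. There is a non-even trigonometric polynomial $\tilde\phi$ with $\|\tilde\phi\|_\infty\le\|\phi\|_\infty$ and $|L_{\tilde\phi}-L_\phi|\le\varepsilon$ for all $\theta,\theta^*$.*

(b) *If $\nu$ is regular and $\phi$ is a non-even trigonometric polynomial, then $L(\theta)>0$ for all $\theta\ne\theta^*$.*

**Loss landscape for scale mixtures.** A *Gaussian scale mixture* is the law of $\sigma G$, where $G\sim N(0,I_d)$ and $\sigma>0$ are independent. Let $Z\sim N(0,1)$. Conditioning on $\sigma$ and expanding in Hermite polynomials gives
$$\ell(m)=2\sum_{j\ge1}\beta_j(1-m^j),\qquad\beta_j=\frac1{j!}\,\mathbb E_\sigma\Big[\sigma^{2j}\big(\mathbb E_Z\,\phi^{(j)}(\sigma Z)\big)^2\Big].\tag{1}$$
The *information exponent* $s=\min\{j\ge1:\beta_j>0\}$ is finite because $\phi$ is not constant. For $m\ge0$,
$$-\nabla^{\mathcal S}L(\theta)\cdot\theta^*\ge2s\beta_s(1-m)m^{s-1},\tag{2}$$
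so $\mathsf{LPG}(s,0)$ holds. Our concern is the converse.

## 3. Distributions with the LPG property for every link

**Theorem 3.1** (Rigidity)**.** *The following are equivalent.*

1. *$\nu$ is a Gaussian scale mixture.*
2. *For every link and every $\theta^*$, the loss satisfies $\mathsf{LPG}(k,0)$ for some $k$.*
3. *There is $b\in[0,1)$ such that, for every link and every $\theta^*$, the loss satisfies $\mathsf{LPG}(k,b)$ for some $k$.*

*If $\nu$ is regular, they are also equivalent to:*

4. *There is $b\in[0,1)$ such that, for every link and every $\theta^*$, the loss has no spurious local minimum in the cap $\{m>b\}$.*

Conditions 3 and 4 ask for very little. The cap may be arbitrarily small and may depend on $\nu$ and $d$, while the order and constant in LPG may depend on the link. Nor is the conclusion specific to our normalization. If $\theta$ is constrained to an ellipsoid, a linear change of variables gives the corresponding elliptical scale mixtures.

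Two different mechanisms create traps, and we treat them in turn.

### 3.1. The symmetric case

**Theorem 3.2** (Traps in every band)**.** *Let $\nu$ be symmetric and not a Gaussian scale mixture. For all $-1<b<b'<1$, there is a non-even trigonometric polynomial whose loss has a trap in the band $(b,b')$.*

For the uniform law on a sphere, traps come from the oscillations of Gegenbauer polynomials, as observed in [BPZ23]. For a general radial law, these oscillations are averaged over the radius and may cancel. The theorem says that they cancel for all links only in the case of scale mixtures. It applies, for example, to a Gaussian conditioned on a ball of any radius. Since traps survive perturbation, the link can also be taken to correlate with $x\cdot\theta^*$. The LPG scale $O(1/\sqrt d)$ of [BPZ23, Section 4.1] should therefore be understood with the link fixed and $d$ large.

**A Schoenberg theorem on two rays.** Write the characteristic function of $\nu$ as $\psi(|\xi|^2)$, and let
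$$Q_m(a,a')=a^2+a'^2-2m\,aa'.$$
This is the squared distance between the points $a\theta$ and $a'\theta^*$. In Fourier variables, the correlation between student and teacher is the quadratic form with kernel $\psi(Q_m)$. Recall that a kernel is positive semidefinite (PSD) if all its finite principal matrices are.

**Proposition 3.3.** *Let $\psi:(0,\infty)\to\mathbb R$ be bounded and continuous, with $\psi(r)\to0$ as $r\to\infty$. Let $-1<b_1,\dots,b_n<b_0<1$ and $c_1,\dots,c_n\in\mathbb R$, where $n\ge0$. Suppose that*
$$\mathcal K(a,a')=\psi\big(Q_{b_0}(a,a')\big)+\sum_{k=1}^nc_k\,\psi\big(Q_{b_k}(a,a')\big)$$
*is PSD on $(0,\infty)$. Then $\psi(r)=\int e^{-tr}\pi(dt)$ for a finite positive measure $\pi$ on $(0,\infty)$.*

Schoenberg [Sch38] obtained this kind of representation from positive definiteness of $\psi(|\xi|^2)$ in every dimension. Here positivity across one pair of rays, at one arbitrary angle, is enough. The proof continues the kernel to complex frequencies and sends them to infinity near a line on which $Q_{b_0}(z,\bar z)=0$. In this limit $Q_{b_0}$ becomes a sum $\xi+\xi'$, and the terms at wider angles disappear.

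**Links of bounded degree.** Theorem 3.2 does not say how complicated the bad link is. For polynomial links there is an exact answer.

**Proposition 3.4.** *Let $n\ge2$, let $\nu$ be symmetric with $\mathbb E|x|^{2n}<\infty$, and set $\mu_j=\mathbb E|x|^{2j}/\mathbb E|G|^{2j}$. Then $\ell$ is non-increasing on $[0,1]$ for every polynomial $\phi$ of degree at most $n$ if and only if both matrices*
$$(\mu_{i+j+1})_{0\le i,j\le(n-1)/2}\qquad\text{and}\qquad(\mu_{i+j+2})_{0\le i,j\le(n-2)/2}$$
*are PSD.*

For a scale mixture, $\mu_j=\mathbb E\sigma^{2j}$. For the uniform law on a sphere, $\mu_1\mu_3/\mu_2^2=(d+2)/(d+4)<1$, so monotonicity already fails for a cubic.

### 3.2. The non-symmetric case

Without symmetry, the law $\eta_\theta$ of $x\cdot\theta$ depends on $\theta$. Rapidly oscillating links are known to hide the teacher from the student [Sha18]. By modulating the amplitude of the oscillation, we can also shape the landscape that remains.

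**Theorem 3.5** (Traps without symmetry)**.** *Let $\nu$ have a density and not be symmetric. For every $b\in(0,1)$, there are $\theta^*$, $b'\in(b,1)$ and a non-even trigonometric polynomial whose loss has a trap in the band $(b,b')$.*

**Height of the barriers.** To make rigidity quantitative in high dimension, define
$$\mathcal B(\nu)=\sup_{\|\phi\|_\infty\le1}\ \sup_{\theta\cdot\theta^*\ge0}\Big(\inf_\Gamma\max_\Gamma L-L(\theta)\Big),\qquad D_k(\nu)=\inf_\mu\sup_P\mathrm{TV}(P_\#\nu,P_\#\mu).$$
Here $\phi$ ranges over links, $\Gamma$ over continuous paths from $\theta$ to $\theta^*$ on the sphere, $\mu$ over Gaussian scale mixtures, and $P$ over orthogonal projections of rank $k$. Total variation is the largest difference between the probabilities of an event.

**Theorem 3.6** (Stability)**.** *If $\nu$ is regular and $d\ge5$, then*
$$\frac14D_1(\nu)-\frac2{d-4}\ \le\ \mathcal B(\nu)\ \le\ 8D_2(\nu).$$

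The perturbative analysis of [BPZ23, Section 4.2] assumes that all planar projections of the data are close to Gaussian. The lower bound shows that an assumption on all projections is necessary if the link is unrestricted, with scale mixtures as the reference class.

## 4. Stochastic Gradient Descent for the worst link

**Probability of recovery.** Fix a horizon $T_\delta$ with $\delta T_\delta\to\infty$ and $\delta\log T_\delta\to0$ as $\delta\to0$, and let
$$p(\phi,\theta^*)=\lim_{\varepsilon\to0}\ \limsup_{\delta\to0}\ \mathbb P\Big(\min_{t\le T_\delta}L(\theta_t)\le\varepsilon\Big).$$

**Theorem 4.1** (Zero–half law)**.** *Let $\nu$ be regular, with $\mathbb Ee^{\alpha|x|}<\infty$ for some $\alpha>0$. Then*
$$\inf_{\phi,\theta^*}p(\phi,\theta^*)=\begin{cases}1/2&\text{if }\nu\text{ is a Gaussian scale mixture},\\0&\text{otherwise.}\end{cases}$$

Thus, for a scale mixture, $N$ independent runs contain a success with probability at least $1-2^{-N}$ in this limit, for every link. For the other laws, no number of restarts works for all links. In the proof, the failing runs remain stuck for $e^{c/\delta}$ steps.

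**Speed of recovery.** On scale mixtures, the argument of [BAGJ21, BPZ23] gives the usual rates. We prove the form that we need.

**Proposition 4.2.** *Let $\nu$ be a Gaussian scale mixture with $\mathbb E\sigma^4<\infty$, let $\phi$ have information exponent $s$, and let $\varepsilon\in(0,1/2)$. There is $\mathsf K$, depending only on $\phi$, $\varepsilon$ and the law of $\sigma$, with the following property. If $\delta\le d^{-\max(s,2)/2}/\mathsf K$, then with probability at least $1/2-\varepsilon$, SGD reaches $m\ge1-\varepsilon$ within*
$$\frac{\mathsf K}{\delta}\times\begin{cases}1&s=1,\\\log d&s=2,\\d^{(s-2)/2}&s\ge3\end{cases}$$
*steps.*

It remains to find which exponents a given mixture allows.

**Theorem 4.3** (Dichotomy of exponents)**.** *Let $\nu$ be a Gaussian scale mixture, and let $\Sigma$ be the support of the law of $\sigma^2$ in $(0,\infty)$.*

(a) *If $\sum_{t\in\Sigma}\min(t,1/t)=\infty$, then every link has $s\le2$.*

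(b) *Otherwise, every positive integer is the information exponent of some link.*

Case (a) holds whenever $\Sigma$ has an accumulation point in $(0,\infty)$. For instance, with multivariate Student inputs having more than four degrees of freedom, unmodified SGD learns every link from $O(d\log d)$ samples, in the sense of Proposition 4.2. Cornacchia, Mikulincer and Mossel [CMM25] obtained a related collapse of the exponent by shifting the mean of a Gaussian at random. Here the data remain centered and isotropic.

**Example 4.4.** Let $\nu$ have density proportional to $e^{-|x|^q}$, with $q\ge1$.

- For $q<2$, the function $e^{-r^{q/2}}$ is the Laplace transform of a positive stable law. So $\nu$ is a scale mixture whose scale has a density, and every link is benign with $s\le2$.
- For $q=2$, every link is benign and every exponent occurs.
- For $q>2$, the function $e^{-r^{q/2}}$ is not convex, whereas the density of a scale mixture is convex in $|x|^2$. So traps occur in every band, and the worst-case success probability is zero.

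## 5. Conclusion and Perspectives

The Gaussian landscape is robust when the link is fixed, and rigid when it is not. Only scale mixtures keep a basin that is common to all links. Among them, exponents above two require a sparse set of scales.

Our negative results hold at fixed dimension, with a link that depends on $\nu$. Outside Proposition 3.4 we have no bound on its complexity, and it would be useful to know how the basin shrinks as the bandwidth of the link grows. For non-symmetric laws without a density, we prove the failure of LPG but not the existence of spurious minima. Finally, one may ask the same question for constraint sets other than ellipsoids, such as the $\ell_\alpha$ sphere with $\alpha$-stable inputs.

# Appendix

Section A proves Lemma 2.3. Sections B and C treat the symmetric and non-symmetric cases, and Section C ends with the proof of Theorem 3.1. Section D proves the results of Section 4. The letters $K,c$ denote positive constants that may change from line to line.

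## A. Proof of Lemma 2.3

(a) Multiply $\phi$ by a continuous cutoff with values in $[0,1]$, equal to $1$ on $[-R,R]$ and supported in $[-2R,2R]$. Extend the result with period $4R$, and let $\tilde\phi$ be a Fejér mean of high order. If $\tilde\phi$ is even, replace it by $(1-\kappa)\tilde\phi+\kappa\|\phi\|_\infty\sin$, with $\kappa>0$ small. Then $\|\tilde\phi\|_\infty\le\|\phi\|_\infty$. Since $|x\cdot\theta|\le|x|$,
$$|L_{\tilde\phi}-L_\phi|\le K\Big(\sup_{[-R,R]}|\tilde\phi-\phi|+\nu(|x|>R)\Big),$$
where $K$ depends only on $\|\phi\|_\infty$. The right side can be made arbitrarily small.

(b) Since $\nu$ is regular and $d\ge3$, its marginals of dimensions one and two have densities. The analytic functions $\phi(u)-\phi(u')$ on $\mathbb R^2$ and $\phi(u)-\phi(-u)$ on $\mathbb R$ are not identically zero, so their zero sets are Lebesgue-null. The first handles $\theta\ne\pm\theta^*$, and the second handles $\theta=-\theta^*$. ∎

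## B. The symmetric case: proofs of Section 3.1

We use two classical results.

**Fact B.1** (Bernstein–Widder [Wid41, Chapter VI])**.** *If $f:(0,\infty)\to\mathbb R$ is continuous and $f(\xi+\xi')$ is PSD on $(0,\infty)$, then $f(r)=\int_{\mathbb R}e^{-tr}\pi(dt)$ for a positive measure $\pi$.*

**Fact B.2** ([Din41])**.** *If $A,B$ are quadratic forms on a real vector space $\mathcal V$, then $\{(A(\phi),B(\phi)):\phi\in\mathcal V\}$ is convex.*

Dines states Fact B.2 in finite dimension. The general case follows by restricting to the span of two vectors.

### B.1. Proof of Proposition 3.3

**Step 1: smoothing by dilations.** Let $\gamma_\varepsilon$ be the density of $N(0,\varepsilon^2)$, viewed as an entire function. For $r\in\mathbb C\setminus(-\infty,0]$, define
$$\psi_\varepsilon(r)=\int_{\mathbb R}\psi(e^y)\,\gamma_\varepsilon(\log r-y)\,dy.$$
This function is holomorphic. By dominated convergence,
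$$|\psi_\varepsilon(r)|\le e^{\pi^2/(2\varepsilon^2)}\,\mathbb E\big|\psi(|r|e^{\varepsilon Z})\big|\longrightarrow0\qquad\text{as }|r|\to\infty.\tag{3}$$
For $r>0$ we have $\psi_\varepsilon(r)=\mathbb E\psi(re^{\varepsilon Z})$, which tends to $\psi(r)$ as $\varepsilon\to0$.

Define $\mathcal K_\varepsilon$ like $\mathcal K$, with $\psi_\varepsilon$ in place of $\psi$. Each $Q_m$ is homogeneous of degree two, so for $a,a'>0$,
$$\mathcal K_\varepsilon(a,a')=\mathbb E\,\mathcal K\big(ae^{\varepsilon Z/2},a'e^{\varepsilon Z/2}\big).$$
Hence $\mathcal K_\varepsilon$ is PSD on $(0,\infty)$.

**Step 2: continuation to a sector.** Let $\omega=\arccos b_0$ and $\Omega=\{z\ne0:|\arg z|<\omega/2\}$. For $m=\cos\alpha$ with $\omega\le\alpha<\pi$, we have the factorization
$$Q_m(z,w)=XY,\qquad X=i\big(e^{-i\alpha/2}z-e^{i\alpha/2}w\big),\qquad Y=-i\big(e^{i\alpha/2}z-e^{-i\alpha/2}w\big).\tag{4}$$
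Multiplication by $e^{i\alpha/2}$ sends $\Omega$ into the upper half-plane, and multiplication by $e^{-i\alpha/2}$ sends it into the lower one. So for $z,w\in\Omega$, both $X$ and $Y$ have positive real part, and $Q_m(z,w)\notin(-\infty,0]$. This applies to $m=b_0,\dots,b_n$. Therefore $\mathcal K_\varepsilon$ is holomorphic on $\Omega\times\Omega$.

A classical argument now shows that $\mathcal K_\varepsilon(z,\bar w)$ is PSD on $\Omega$. The map
$$\zeta(z)=\frac{z^{\pi/\omega}-1}{z^{\pi/\omega}+1}$$
sends $\Omega$ conformally onto the unit disc, sends $(0,\infty)$ onto $(-1,1)$, and commutes with conjugation. Expand
$$\mathcal K_\varepsilon(z,w)=\sum_{p,q\ge0}k_{pq}\,\zeta(z)^p\zeta(w)^q.$$
The matrix $(k_{pq})$ is real and symmetric. Its finite sections are PSD, because derivatives at $\zeta=0$ are limits of finite differences at real points. Given $z_j\in\Omega$ and $\lambda_j\in\mathbb C$, put $u_p=\sum_j\lambda_j\zeta(z_j)^p$. Then
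$$\sum_{j,j'}\lambda_j\bar\lambda_{j'}\mathcal K_\varepsilon(z_j,\bar z_{j'})=\lim_{N\to\infty}\sum_{p,q\le N}k_{pq}u_p\bar u_q\ge0.$$

**Step 3: the limit along the edge of the sector.** For $\xi>0$, put
$$y=\frac{\xi}{2R\sin\omega},\qquad z_R(\xi)=e^{i\omega/2}(R-iy).$$
This point lies in $\Omega$ for large $R$. Take $z=z_R(\xi)$ and $w=\overline{z_R(\xi')}$, and let $y'$ correspond to $\xi'$. With $\alpha=\omega$, the factors in (4) are
$$X=y+y',\qquad Y=2R\sin\omega-e^{i\omega}y-e^{-i\omega}y'.$$
Thus $Q_{b_0}(z,w)=\xi+\xi'+O(R^{-2})$. For $k\ge1$,
$$Q_{b_k}(z,w)=Q_{b_0}(z,w)+2(b_0-b_k)zw=2(b_0-b_k)R^2+O(1).$$
By (3), it follows that
$$\mathcal K_\varepsilon\big(z_R(\xi),\overline{z_R(\xi')}\big)\longrightarrow\psi_\varepsilon(\xi+\xi')\qquad\text{as }R\to\infty.$$
So $\psi_\varepsilon(\xi+\xi')$ is PSD. Letting $\varepsilon\to0$, so is $\psi(\xi+\xi')$, and Fact B.1 provides a measure $\pi$. It gives no mass to $(-\infty,0]$ because $\psi$ vanishes at infinity, and it is finite because $\psi$ is bounded. ∎

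### B.2. Proof of Theorem 3.2

Write $\mathbb Ee^{i\xi\cdot x}=\psi(|\xi|^2)$. The function $\psi$ is real, bounded and continuous, with $\psi(0)=1$. It vanishes at infinity because one-dimensional marginals have densities.

Let $\operatorname{cas}=\cos+\sin$, and let $\mathcal V$ be the space of finite sums $\phi(u)=\sum_j\lambda_j\operatorname{cas}(a_ju)$ with $a_j>0$ and $\lambda_j\in\mathbb R$. Its non-zero elements are non-even. We have $\operatorname{cas}u\operatorname{cas}u'=\cos(u-u')+\sin(u+u')$, and $x$ has the same law as $-x$. Therefore
$$C_\phi(m):=\mathbb E\big[\phi(x\cdot\theta)\phi(x\cdot\theta^*)\big]=\sum_{j,j'}\lambda_j\lambda_{j'}\,\psi\big(Q_m(a_j,a_{j'})\big),$$
and $\ell(m)=2C_\phi(1)-2C_\phi(m)$.

Set $b_0=b'$, $b_1=(b+b')/2$ and $b_2=b$. Consider the quadratic forms
$$A(\phi)=C_\phi(b_0)-C_\phi(b_1),\qquad B(\phi)=C_\phi(b_1)-C_\phi(b_2).$$
If $A(\phi)<0<B(\phi)$, then $\ell(b_1)<\min(\ell(b),\ell(b'))$, which is a trap.

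Suppose that no such $\phi\in\mathcal V$ exists. By Fact B.2, the range of $(A,B)$ is a convex cone disjoint from the open quadrant $(-\infty,0)\times(0,\infty)$. A line through the origin separates them. So there are $p,q\ge0$, not both zero, with $pA-qB\ge0$ on $\mathcal V$.

If $p=0$, then $B\le0$. Testing on $\operatorname{cas}(au)$ gives $\psi(r)\le\psi(\rho r)$ for all $r>0$, where $\rho=(1-b_2)/(1-b_1)>1$. Iterating gives $\psi(r)\le0$, which contradicts $\psi(0)=1$.

Hence $p>0$, and the kernel
$$\psi(Q_{b_0})-(1+q/p)\,\psi(Q_{b_1})+(q/p)\,\psi(Q_{b_2})$$
is PSD on $(0,\infty)$. By Proposition 3.3, $\psi(r)=\int e^{-tr}\pi(dt)$, and $\pi$ has mass $\psi(0)=1$. So $\nu$ is the law of $\sqrt{2t}\,G$ with $t\sim\pi$, contrary to the hypothesis. ∎

### B.3. Proof of Proposition 3.4

Define a linear functional on polynomials in $t$ of degree at most $n$ by $\Lambda(t^j)=\mu_j$. Every polynomial $P$ on $\mathbb R^d$ of degree at most $2n$ satisfies
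$$\mathbb EP(x)=\Lambda\big(\mathbb EP(\sqrt t\,G)\big),$$
as one checks on homogeneous polynomials in polar coordinates. Let $p_j(t)=\mathbb E\phi^{(j)}(\sqrt t\,Z)$, a polynomial of degree at most $(n-j)/2$. The Hermite expansion gives
$$\ell(m)=2\sum_{j=1}^n\frac{1-m^j}{j!}\,\Lambda(t^jp_j^2).$$
The two matrix conditions say that $\Lambda(tq^2)\ge0$ whenever $\deg q\le(n-1)/2$, and that $\Lambda(t^2q^2)\ge0$ whenever $\deg q\le(n-2)/2$. Each $t^jp_j^2$ has one of these two forms, which proves sufficiency.

Conversely, every $q$ of the first kind is $p_1$ for some odd $\phi$ of degree at most $n$. Then $\ell'(0)\le0$ gives $\Lambda(tq^2)\ge0$. Every $q$ of the second kind is $p_2$ for some even $\phi$ of degree at most $n$. Then $\ell'(0)=0$, so $\ell''(0)\le0$, which gives $\Lambda(t^2q^2)\ge0$. ∎

## C. The non-symmetric case: proofs of Section 3.2 and of Theorem 3.1

For bounded continuous $g$, let $F_g(\theta)=\mathbb Eg(x\cdot\theta)$. Let $\mathcal G$ consist of the functions $2+\cos(au)$ and $2+\sin(au)$, $a\in\mathbb R$. By uniqueness of characteristic functions, $\nu$ is symmetric if and only if $F_g$ is constant on the sphere for every $g\in\mathcal G$. We write $U=x\cdot\theta$ and $V=x\cdot\theta^*$.

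**Lemma C.1** (Modulated oscillations)**.** *Let $\nu$ have a density, and let $\phi$ and $g\ge0$ be bounded and continuous. Set $\phi^\lambda(u)=\phi(u)+\sqrt{2g(u)}\cos(\lambda u)$. For every $b<1$, as $\lambda\to\infty$,*
$$L_{\phi^\lambda}(\theta)\longrightarrow L_\phi(\theta)+F_g(\theta)+F_g(\theta^*)\qquad\text{uniformly on }\{|m|\le b\}.$$

*Proof.* Let $f$ be the density. Expand the square and convert products of cosines into sums. The difference between the two sides is a finite sum of terms
$$\int w_\theta(x)f(x)\cos(\lambda\,\xi\cdot x)\,dx,\qquad\xi\in\{\theta,\ \theta^*,\ 2\theta,\ 2\theta^*,\ \theta\pm\theta^*\},$$
where $w_\theta(x)$ is bounded and jointly continuous. The family $\{w_\theta f\}$ is compact in $L^1$, and $|\xi|$ is bounded below on $\{|m|\le b\}$. The Riemann–Lebesgue lemma holds uniformly on compact subsets of $L^1$, which proves the claim. ∎

### C.1. Proof of Theorem 3.5

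Choose $g\in\mathcal G$ such that $F=F_g$ is not constant, and let $M$ be the set of its minimizers. The sphere is connected, so $M$ has a boundary point $\bar\theta\in M$.

The function $D(\theta,\theta')=\mathbb E(\tanh(x\cdot\theta)-\tanh(x\cdot\theta'))^2$ is continuous and vanishes only on the diagonal. Thus $\Delta=\min\{D(\theta,\theta'):\theta\cdot\theta'\le b\}$ is positive. Choose $\theta^*\notin M$ so close to $\bar\theta$ that $D(\bar\theta,\theta^*)<\Delta$. Then choose $b'<1$ such that the cap $\{m\ge b'\}$ does not meet $M$. These choices give $b<m_{\bar\theta}<b'$.

Let $J(\theta)=F(\theta)+\varepsilon^2D(\theta,\theta^*)$. On $\{m=b\}$,
$$J\ge\min F+\varepsilon^2\Delta>J(\bar\theta).$$
On $\{m=b'\}$, we have $J\ge\min_{m=b'}F>J(\bar\theta)$ once $\varepsilon>0$ is small. So $J$ has a trap in $(b,b')$.

By Lemma C.1 with $\phi=\varepsilon\tanh$, followed by Lemma 2.3(a), the function $J+F(\theta^*)$ is a uniform limit on this closed band of losses of non-even trigonometric polynomials. These losses eventually have a trap as well. ∎

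### C.2. Proof of Theorem 3.6

*Upper bound.* If $\|\phi\|_\infty\le1$, then $l(\theta,x)\in[0,4]$, and it depends on $x$ through a planar projection. So the losses under $\nu$ and under a scale mixture $\mu$ differ everywhere by at most $4\sup_P\mathrm{TV}(P_\#\nu,P_\#\mu)$. By (1), the loss under $\mu$ decreases along the geodesic from $\theta$ to $\theta^*$. This path gives $\mathcal B\le8D_2$.

*Lower bound.* We first show that
$$\mathrm{TV}(\eta_\theta,\eta_{\theta^*})\le2\mathcal B(\nu)\qquad\text{whenever }0\le\theta\cdot\theta^*<1.\tag{5}$$
This is trivial for symmetric $\nu$, so assume that $\nu$ has a density. Let $g\not\equiv0$ be continuous with $0\le g\le1/2$, and let $b\in(m_\theta,1)$. Every path from $\theta$ to $\theta^*$ meets $\{m=b\}$. Lemma C.1 with $\phi=0$ and Lemma 2.3(a) therefore give
$$\mathcal B(\nu)\ge\min_{m=b}F_g-F_g(\theta).$$
Letting $b\to1$ and taking the supremum over $g$ proves (5).

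Any two directions have non-negative correlation with a geodesic midpoint. Hence $\mathrm{TV}(\eta_\theta,\eta_{\theta'})\le4\mathcal B$ for all $\theta,\theta'$. Averaging over uniform $\theta'$ gives $\mathrm{TV}(\eta_\theta,\bar\eta)\le4\mathcal B$, where $\bar\eta$ is the law of one coordinate of a uniform point on the sphere of random radius $|x|$.

By [DF87], for $d\ge5$, one coordinate of a uniform point on the sphere of radius $r$ is within $8/(d-4)$ of $N(0,r^2/d)$ in total variation. Taking the scale mixture with $\sigma$ distributed as $|x|/\sqrt d$, we obtain $D_1\le4\mathcal B+8/(d-4)$. ∎

### C.3. Proof of Theorem 3.1

Inequality (2) shows that 1 implies 2 and 4, and 2 clearly implies 3. For regular $\nu$, Theorems 3.2 and 3.5, together with Lemma 2.3(b), show that 4 implies 1.

It remains to show that 3 implies 1, without assuming regularity. Fix $g\in\mathcal G$, a direction $\theta^*$ and a meridian $\theta=\theta_\omega$. For $\lambda>0$, the losses of the links $\sqrt{g(u)}\cos(\lambda u)$ and $\sqrt{g(u)}\sin(\lambda u)$ add up to
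$$F_g(\theta_\omega)+F_g(\theta^*)-2\,\mathbb E\Big[\sqrt{g(U)g(V)}\cos\big(\lambda(U-V)\big)\Big].$$
By 3, this is non-decreasing in $\omega\in(0,\arccos b)$. Average over $\lambda\in(0,R)$ and let $R\to\infty$. By dominated convergence,
$$F_g(\theta_\omega)-2\,\mathbb E\big[g(V)\mathbf 1_{U=V}\big]$$
is also non-decreasing.

Let $N=\{\theta^*,e\}^\perp$, where $e$ is the direction of the meridian. Any two of the hyperplanes $\{U=V\}=(\theta_\omega-\theta^*)^\perp$ intersect exactly in $N$. So for all but countably many $\omega$, the last expectation equals the constant $g(0)\nu(N)$. By continuity of $F_g$, we conclude that $F_g(\theta)\ge F_g(\theta^*)$ whenever $\theta\cdot\theta^*>b$.

Exchanging $\theta$ and $\theta^*$ shows that $F_g$ is locally constant, hence constant. Thus $\nu$ is symmetric. Condition 3 excludes traps in the bands contained in $(b,1)$, so Theorem 3.2 shows that $\nu$ is a Gaussian scale mixture. ∎

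## D. Proofs of Section 4

### D.1. Proof of Proposition 4.2

In this proof constants do not depend on $d$. Write $m_t=\theta_t\cdot\theta^*$ and $\Delta_t=m_{t+1}-m_t$, and let $\mathbb E_t$ be the expectation given the past. Since $v_t$ is a bounded multiple of the projection of $x_t$ on $\theta_t^\perp$,
$$\mathbb E_t|v_t|^4\le Kd^2,\qquad\mathbb E_t(v_t\cdot\theta^*)^2\le K.$$
The recursion gives $\Delta_t=-\delta\,v_t\cdot\theta^*-(r_t-1)m_{t+1}$, where
$$0\le r_t-1\le\delta^2|v_t|^2/2,\qquad|m_{t+1}|\le\min\big(1,\ |m_t|+\delta|v_t\cdot\theta^*|\big).$$
By (2) and the Cauchy–Schwarz inequality, for $m_t\ge0$ and $\delta d\le1$,
$$\mathbb E_t\Delta_t\ge2s\beta_s\delta(1-m_t)m_t^{s-1}-K\delta^2d(m_t+\delta),\qquad\mathbb E_t\Delta_t^2\le K\delta^2.$$

Let $a_0=\varepsilon/(2\sqrt d)$. The density of $m_0$ is at most $\sqrt d$, so $m_0\ge a_0$ with probability at least $(1-\varepsilon)/2$. For $\mathsf K$ large, the bound on $\delta$ ensures that $\delta\le a_0/2$ and that
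$$\mathbb E_t\Delta_t\ge c\,\delta\,m_t^{s-1}\qquad\text{whenever }a_0/2\le m_t\le1-\varepsilon.$$

Let $a=2^ka_0<1-\varepsilon$, and suppose the correlation has reached at least $a$. Stop it when it leaves $(a/2,\min(2a,1-\varepsilon))$, or after $N_a=\lceil2^{s+1}a^{2-s}/(c\delta)\rceil$ steps. Inside this interval the drift is positive, and over $N_a$ steps it would add up to at least $4a$. So the correlation exits at the top in time unless the martingale part reaches $a/2$ in absolute value. By Doob's inequality, this has probability at most
$$KN_a\delta^2/a^2\le K\delta a^{-s}.$$
Summing over $k$, the failure probability is at most $K\delta a_0^{-s}\le\varepsilon/2$. The total time is at most $K\delta^{-1}\sum_k(2^ka_0)^{2-s}$, which gives the stated bound. ∎

### D.2. Proof of Theorem 4.1

Here $d$ is fixed. We first show that SGD does not climb, by the exponential drift method of [Haj82].

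**Lemma D.1.** *Assume $\mathbb Ee^{\alpha|x|}<\infty$. Fix a link, $\theta^*$, levels $a<a'$ and $\rho>0$. There is $c>0$ such that, for all $\delta\le c$ and all $\theta_0$, the following holds up to time $e^{c/\delta}$ with probability at least $1-e^{-c/\delta}$. Every step has length at most $\rho$, and there are no times $t<t'$ with $L(\theta_t)\le a$ and $L(\theta_{t'})\ge a'$.*

*Proof.* The loss is smooth, so by Sard's theorem its critical values form a compact null set. After shrinking $[a,a']$, we may assume that $|\nabla^{\mathcal S}L|^2\ge2c_0>0$ on $L^{-1}[a,a']$.

We have $|\theta_{t+1}-\theta_t+\delta v_t|=r_t-1\le\min(\delta|v_t|,\delta^2|v_t|^2)$ and $|v_t|\le K|x_t|$. By Taylor's formula, $Y_t=(L(\theta_{t+1})-L(\theta_t))/\delta$ satisfies
$$|Y_t|\le K|x_t|,\qquad\mathbb E_tY_t\le-|\nabla^{\mathcal S}L(\theta_t)|^2+K\delta.$$
Use $e^y\le1+y+y^2e^{|y|}$. For a small fixed $\kappa>0$ and all small $\delta$, whenever $L(\theta_t)\in[a,a']$,
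$$\mathbb E_te^{\kappa Y_t}\le1-\kappa c_0+\kappa^2K^2\,\mathbb E\big[|x|^2e^{\kappa K|x|}\big]\le1.$$
Thus $e^{\kappa L(\theta_t)/\delta}$ is a supermartingale while the loss stays in $[a,a']$.

Let $h=(a'-a)/2$. By Markov's inequality, a given step is longer than $\rho$, or changes $L$ by more than $h$, with probability at most $Ke^{-c_1/\delta}$, for some $c_1>0$. If no step does so, a climb requires a time at which $L\in(a,a+h]$ and after which $L$ reaches $a'$ before falling to $a$ or below. By optional stopping, this has probability at most $e^{-\kappa h/\delta}$ for each starting time. A union bound over times concludes the proof. ∎

**Symmetric laws.** Suppose that $\phi$ is a non-even trigonometric polynomial, and that $\ell(b_1)<\ell(b_0)$ for some $b_1<b_0<1$. A trajectory with short steps that goes from $\{m<b_1\}$ to $\{m\ge b_0\}$ has loss close to $\ell(b_1)$ at one time and close to $\ell(b_0)$ at a later time. Lemma D.1 excludes this. By Lemma 2.3(b), the loss is bounded away from zero on $\{m\le b_0\}$. Therefore
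$$p(\phi,\theta^*)\le\mathbb P(m_0\ge b_1).\tag{6}$$

If $\nu$ is not a scale mixture, Theorem 3.2 provides such links with $b_1$ arbitrarily close to $1$. So the infimum is $0$.

If $\nu$ is a scale mixture, Proposition 4.2 gives $p\ge1/2$ for every link. For $\phi=\cos$, only even $j$ occur in (1), so $\ell(-b)<\ell(0)$ for every $b\in(0,1)$. By Lemma 2.3(a), the same inequality holds for some non-even trigonometric polynomial. Apply (6) with $b_1=-b$ and $b_0=0$, and let $b\to0$. The infimum is $1/2$.

**Non-symmetric laws.** Choose $g\in\mathcal G$ with $F=F_g$ non-constant. Let $\theta^*$ be a maximizer of $F$, and put $F^*=F(\theta^*)$. The exponential moment makes $F$ real-analytic, so $\{F=F^*\}$ is a null set of the sphere. Given $\varepsilon>0$, we can therefore choose $h>0$ and then $b<1$ such that
$$\mathbb P\big(F(\theta_0)\le F^*-5h,\ |m_0|<b\big)\ge1-\varepsilon,\qquad F\ge F^*-h\ \text{ on }\{m=b\}.$$
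Lemmas C.1 and 2.3(a) give a non-even trigonometric polynomial with $|L-F-F^*|\le h$ on $\{|m|\le b\}$.

On the event above, $L(\theta_0)\le2F^*-4h$, whereas $L\ge2F^*-2h$ on $\{m=b\}$. If the steps are short enough, the first iterate with $m\ge b$ has loss at least $2F^*-3h$. Lemma D.1 excludes this, so the trajectory stays in $\{m<b\}$, where the loss is bounded away from zero. Hence $p(\phi,\theta^*)\le\varepsilon$. ∎

### D.3. Proof of Theorem 4.3

The argument follows the complex-analytic proof of the Müntz–Szász theorem [Rud87, Chapter 15]. Recall Blaschke's condition: the zeros $\zeta$ of a non-zero bounded holomorphic function on the unit disc satisfy $\sum(1-|\zeta|)<\infty$. On the right half-plane it reads $\sum\operatorname{Re}z/(1+|z|^2)<\infty$. Put $z_t=1/(2t)$ for $t\in\Sigma$.

(a) Suppose that $\beta_1=\beta_2=0$. For $f\in\{\phi',\phi''\}$, consider
$$\Phi(z)=\int_{\mathbb R}f(u)e^{-zu^2}du,\qquad\operatorname{Re}z>0.$$
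By (1) and continuity, $\Phi(z_t)=0$ for all $t\in\Sigma$. We also have $|\Phi(z)|\le K(\operatorname{Re}z)^{-1/2}$. So $\Phi$ is bounded on $\{\operatorname{Re}z>1\}$, and $z\Phi(z)$ is bounded on the disc $\{|z-1|<1\}$, where $|z|^2<2\operatorname{Re}z$.

If $\Phi\not\equiv0$, Blaschke's condition on these two domains gives
$$\sum_{z_t>2}\frac1{z_t}<\infty,\qquad\sum_{z_t<1}z_t<\infty.$$
Only finitely many zeros lie in $[1,2]$, so this contradicts the hypothesis on $\Sigma$.

Hence $\Phi\equiv0$, and uniqueness of the Laplace transform shows that $f$ is odd. Since $\phi'$ is odd, $\phi''$ is even as well as odd, so it vanishes. The bounded function $\phi$ is then constant, which is excluded.

(b) Consider the Blaschke product
$$\Pi(z)=\prod_{z_t\le1}\frac{z-z_t}{z+z_t}\ \prod_{z_t>1}\frac{z_t-z}{z_t+z}.$$
By the summability assumption, it converges locally uniformly off $(-\infty,0]$. It has simple zeros at the points $z_t$, and $|\Pi|\le1$ for $\operatorname{Re}z\ge0$, $z\neq0$.

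When $|\operatorname{Re}z|\le|\operatorname{Im}z|$, we have $|z^2-z_t^2|\ge\max(|z|^2,z_t^2)$. In that region,
$$\Big|\frac{\Pi'(z)}{\Pi(z)}\Big|\le\sum_t\frac{2z_t}{|z^2-z_t^2|}\le K(1+|z|^{-2}).$$
By Cauchy's estimates, each derivative of $y\mapsto\Pi(iy)$ is bounded by a polynomial in $1/|y|$.

Fix $k\ge1$ and let
$$H(z)=\Pi(z)^k\exp\big(-\sqrt z-1/\sqrt z\big).$$
Then $|H(z)|\le\exp\big(-(|z|^{1/2}+|z|^{-1/2})/\sqrt2\big)$ for $\operatorname{Re}z\ge0$. So $H$ belongs to the Hardy space $H^2$ of the right half-plane. By the derivative bounds, $y\mapsto H(iy)$, extended by $0$ at the origin, is a Schwartz function. The Paley–Wiener theorem [Rud87, Chapter 19] gives
$$H(z)=\int_0^\infty W(r)e^{-zr}dr,$$
where $W$ is the inverse Fourier transform of these boundary values and vanishes on $(-\infty,0]$. Thus $W$ is a Schwartz function, flat at $0$. It is real because $H$ is real on $(0,\infty)$.

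It follows that $\phi(u)=|u|\,W(u^2)$ is a non-zero even Schwartz function, and
$$\mathbb E\phi(\sqrt t\,Z)=(2\pi t)^{-1/2}H\big(1/(2t)\big).$$
This function of $t$ has a zero of order exactly $k$ at each point of $\Sigma$. The heat equation gives
$$\mathbb E\phi^{(2i)}(\sqrt t\,Z)=2^i\,\partial_t^i\,\mathbb E\phi(\sqrt t\,Z),$$
and the odd derivatives of $\phi$ have zero Gaussian mean. By (1), $\phi$ has information exponent $2k$. Its primitive $u\mapsto\int_0^u\phi$ is a link with exponent $2k+1$. Finally, $\sin$ has exponent $1$. ∎
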